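\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact controllability through the noise\\ under dissipativity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that nonlinear stochastic systems can be steered exactly by a control acting only in the diffusion term. Consider a finite dimensional equation with a superlinearly dissipative drift of polynomial growth, in which an unconstrained control enters linearly. We prove that it is exactly controllable in $L^2$ if and only if the control matrix of the diffusion is onto. No control in the drift is needed, in contrast with the Lipschitz case. For radial drifts with nondecreasing damping rate, Osgood's condition is the exact threshold for null controllability. We then consider the heat equation with a $C^2$ nonlinearity $f$, $f(0)=0$, whose only noise is the controlled one. A single diffusion control, supported in any given open set, yields local null controllability in any time if and only if $f(s)-f'(0)s$ takes both signs. Global results follow when $f$ is a polynomial of odd degree at least three.
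\end{abstract}

\section{Introduction}
A control in the diffusion term behaves differently from a control in the drift. In optimal control this difference is the subject of Peng's maximum principle \cite{Peng90}. Orrieri \cite{Orrieri} extended that principle from Lipschitz drifts to dissipative drifts of polynomial growth, the model being an odd polynomial with negative leading coefficient. Fuhrman and Orrieri \cite{FO} went on to study reaction-diffusion equations. Here we ask which states can be reached in such systems by controlling the diffusion.

The known theory suggests that few can. Peng \cite{Peng94} characterized exact controllability of linear equations by two conditions: the control matrix of the diffusion is onto, and the remaining controls satisfy a Kalman condition in the drift. See Wang, Yang, Yong and Yu \cite{WYYY} for the $L^p$ theory, and L\"u and Wang \cite{LW} for a recent classification. Some control in the drift is needed for Lipschitz equations too. Indeed, if $b$ is Lipschitz and
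\begin{equation}\label{model}
dx(t)=b(x(t))\,dt+u(t)\,dW(t),
\end{equation}
then $x(T)$ determines $x(0)$, by the uniqueness theorem of Pardoux and Peng \cite{PP} for backward stochastic differential equations (BSDEs).

For parabolic equations, null controllability was studied by Barbu, R\u a\c scanu and Tessitore \cite{BRT}. Tang and Zhang \cite{TZ} obtained it with a localized control in the drift and a second control in the diffusion, acting on the whole domain. Hern\'andez-Santamar\'ia, Le Balc'h and Peralta \cite{HLP} extended this to Lipschitz nonlinearities. The diffusion control can sometimes be removed \cite{Lu,HP}, but not always \cite{HL}. All these positive results use a control in the drift. For a linear equation with deterministic coefficients it cannot be removed, since a diffusion control does not affect the mean of the state.

We prove that the drift control becomes unnecessary when a nonlinearity is combined with an unbounded rate of dissipation. There are three results.
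\begin{itemize}
\item Suppose that $b$ grows like a polynomial of degree $m>1$ and that $\ip{b(x)}{x}\le C-c|x|^{m+1}$. Then \eqref{model} can be steered from any point to any $L^p$ random variable, $p>1$, in any time and with an $L^p$ control. For a general constant control matrix, only the first of Peng's two conditions remains (Theorem \ref{t.exact}).
\item For $b(x)=-g(|x|)x$ with $g$ nondecreasing, equation \eqref{model} is null controllable if and only if $\int^\infty dr/(rg(r))<\infty$ (Theorem \ref{t.osgood}).
\item Let $f\in C^2(\R)$ and $f(0)=0$. The Dirichlet problem for $dy=(\Delta y+f(y))\,dt+u\,dW$, with $u$ supported in a given open set, is locally null controllable if and only if $f(s)-f'(0)s$ takes both signs (Theorem \ref{t.null}). The state and the energy of the control are bounded by deterministic constants. We deduce this from a more general result on reachable states (Theorem \ref{t.relaxed}). We do not treat an additional uncontrolled noise outside the control region.
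\end{itemize}
The first result can also be read backward in time. The $L^p$ theory of Briand et al.\ \cite{Briand}, on which \cite{Orrieri} relies, gives a unique solution to the BSDE with generator $-y^3$. With generator $+y^3$ bounded solutions may fail to exist; see Lepeltier and San Mart\'in \cite{LSM} for nonexistence results with superlinear generators. We find that an $L^p$ solution always exists, and that its initial value can be prescribed. The closest phenomenon known to us is due to Delbaen, Hu and Bao \cite{DHB}: for generators superquadratic in $z$, the existence of one bounded solution implies the existence of infinitely many.

In all three results the control creates a fluctuation with mean zero. The nonlinearity converts it into a displacement, and the dissipation then removes the fluctuation. In finite dimension we use a multiplicative feedback of the kind familiar from stabilization by noise \cite{Kh,CL}, with a gain that blows up in finite time. In the parabolic case we use the classical fact that the It\^o correction of a transport noise can cancel the Laplacian \cite{KR}. The idea of convexifying a nonlinearity by fast oscillations is taken from relaxation theory and from Agrachev and Sarychev \cite{AS}. The alternation of active and passive time intervals follows Lebeau and Robbiano \cite{LR}.

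Section 2 contains the setting and an auxiliary BSDE, and Section 3 the statements. The multiplicative feedback is analyzed in Section 4 and used in Section 5 to prove the finite dimensional theorems. Section 6 deals with the parabolic equation.

\section{Notations and Preliminaries}
Let $W=(W^1,\dots,W^d)$ be a Brownian motion and $(\F_t)$ its augmented natural filtration. Matrices carry the Hilbert--Schmidt norm. For $e\in\R^n$ we write $[e]$ for the $n\times d$ matrix whose first column is $e$ and whose other columns vanish, so that $[e]\,dW=e\,dW^1$. For $1<p<\infty$ we use the following spaces:
\begin{itemize}
\item $\cS^p$, the continuous adapted processes with $\|x\|_{\cS^p}^p=\E\sup_{t\le T}|x(t)|^p<\infty$;
\item $\cH^p$, the progressive processes with $\|u\|_{\cH^p}^p=\E\big(\int_0^T|u|^2dt\big)^{p/2}<\infty$.
\end{itemize}
Constants denoted by $C$ are deterministic and may change from line to line.

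The finite dimensional state equation is
\begin{equation}\label{SDE}
dx=\big(b(t,x)+Bu\big)\,dt+\big(\sigma(t,x)+Du\big)\,dW,\qquad x(0)=x_0\in\R^n.
\end{equation}
The control takes values in $\R^k$, and $B:\R^k\to\R^n$, $D:\R^k\to\R^{n\times d}$ are linear maps. The case $B=0$ is allowed. The parabolic state equation, for which we take $d=1$, is
\begin{equation}\label{SPDE}
dy=\big(\Delta y+f(y)\big)\,dt+u\,dW\ \text{ in } Q=(0,T)\times\cO,\qquad y|_{\partial\cO}=0,\qquad y(0)=y_0.
\end{equation}

\noindent\textsc{Hypotheses}
\begin{itemize}
\item[(H1)] (\emph{Polynomial growth}) The drift $b$ is progressive for each $x$. There are $m>1$ and $C_1>0$ such that, for all $\omega,t,x,x'$,
\[|b(t,0)|\le C_1,\qquad |b(t,x)-b(t,x')|\le C_1(1+|x|+|x'|)^{m-1}|x-x'|.\]
\item[(H2)] (\emph{Superlinear dissipativity}) For some $c_1>0$, $\ip{b(t,x)}{x}\le C_1-c_1|x|^{m+1}$.
\item[(H3)] The coefficient $\sigma$ is progressive for each $x$ and $C_1$-Lipschitz in $x$, and $|\sigma(t,0)|\le C_1$.
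\item[(H4)] The set $\cO\subset\R^N$ is bounded, connected and open, with smooth boundary. The control region $G\subset\cO$ is open and nonempty, and $f\in C^2(\R)$.
\end{itemize}

\noindent\textsc{Remarks}
\begin{enumerate}
\item Under (H1)--(H3) the coefficients of \eqref{SDE} are locally Lipschitz and coercive. Hence there is a unique global solution for every $u\in\cH^p$.
\item Suppose that $D$ has a right inverse $D^+$, and put $\Lambda=BD^+$, $\beta=b-\Lambda\sigma$. The substitution $u=D^+(z-\sigma(t,x))$ turns \eqref{SDE} into
\begin{equation}\label{reduced}
dx=\big(\beta(t,x)+\Lambda z\big)\,dt+z\,dW.
\end{equation}
Since $m>1$, the drift $\beta$ satisfies (H1)--(H2) with other constants.
\item If $z=0$ on $[s,t]$ in \eqref{reduced}, then $\frac{d}{dt}|x|^2\le-c|x|^{m+1}$ there whenever $|x|\ge C$. Therefore
\begin{equation}\label{down}
|x(t)|\le\max\{|x(s)|,C\},\qquad\text{and}\qquad |x(t)|\le C(t-s)^{-1/(m-1)}\ \text{ if }0<t-s\le1.
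\end{equation}
\end{enumerate}

We recall a special case of \cite[Proposition 3.2 and Theorem 4.2]{Briand}. Let $r>1$ and $T-t\le1$. Let $\xi\in L^r(\F_T)$, and let $\psi$ be progressive with $\int_t^T|\psi|\,ds\in L^r(\Omega)$. Then the BSDE $dY=(\psi+\Lambda Z)\,ds+Z\,dW$, $Y(T)=\xi$, has a unique solution in $\cS^r\times\cH^r$ on $[t,T]$, and
\begin{equation}\label{apriori}
\E\Big[\sup_{[t,T]}|Y|^r+\Big(\int_t^T|Z|^2ds\Big)^{r/2}\Big]\le C(r,\Lambda)\,\E\Big[|\xi|^r+\Big(\int_t^T|\psi|\,ds\Big)^r\Big].
\end{equation}
We use this to solve \eqref{reduced} backward, after truncating the drift at a level proportional to
\[\ell(t)=(T-t)^{-1/(m-1)}.\]
The truncated drift has a Lipschitz constant of order $(T-t)^{-1}$, which is not integrable.

\begin{prop}\label{p.bsde}
Let $\beta$ satisfy (H1) and let $p>1$. There is $\delta\in(0,1/2]$ with the following property. Put $h=\min\{T,\delta^{m-1}\}$, and let $\pi_t$ be the projection onto the closed ball with center $0$ and radius $\delta\ell(t)$. For every $\xi\in L^p(\F_T;\R^n)$ the equation
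\begin{equation}\label{truncated}
dY=\big(\beta(t,\pi_tY)+\Lambda Z\big)\,dt+Z\,dW,\qquad Y(T)=\xi,
\end{equation}
has a solution on $[T-h,T]$ with $\|Y\|_{\cS^p}+\|Z\|_{\cH^p}\le C(1+\|\xi\|_{L^p})$. The constants $\delta$ and $C$ do not depend on $T$ or $\xi$.
\end{prop}

\begin{proof}
Fix $r$ with $\max\{1,p/m\}<r<p$, put $\gamma=\frac{p-r}{r(m-1)}$, and write $s=T-t$. Consider the Banach space of progressive processes $\varphi$ such that
\[\|\varphi\|_*^r=\E A(\varphi)<\infty,\qquad A(\varphi)=\int_0^h\big(s^{1-\gamma}|\varphi(T-s)|\big)^r\,\frac{ds}{s}.\]
H\"older's inequality gives
\begin{equation}\label{holder}
\int_0^{s_0\wedge h}|\varphi(T-s)|\,ds\le Cs_0^\gamma A(\varphi)^{1/r},\qquad s_0>0.
\end{equation}
Thus the linear BSDE with $\psi=\beta(\cdot,0)+\varphi$ and terminal value $\xi$ has a solution $(Y^\varphi,Z^\varphi)\in\cS^r\times\cH^r$. Define
\[\Phi(\varphi)(t)=\beta(t,\pi_tY^\varphi(t))-\beta(t,0).\]
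Since $\delta\ell\ge1$ on $[T-h,T)$, hypothesis (H1) and \eqref{apriori} imply
\[s\,\|\Phi(\varphi)(t)-\Phi(\varphi')(t)\|_{L^r}\le C\delta^{m-1}\int_t^T\|\varphi(t')-\varphi'(t')\|_{L^r}\,dt'.\]
Hardy's inequality states that, for $a\ge0$,
\[\int_0^h\Big(s^{-\gamma}\int_0^sa\Big)^r\frac{ds}{s}\le\gamma^{-r}\int_0^h\big(s^{1-\gamma}a(s)\big)^r\frac{ds}{s}.\]
So we can fix $\delta$ such that $\|\Phi(\varphi)-\Phi(\varphi')\|_*\le\frac12\|\varphi-\varphi'\|_*$.

Let $M=1+\sup|Y^0|$. By \eqref{apriori} with exponent $p$, we have $\|M\|_{L^p}\le C(1+\|\xi\|_{L^p})$. Moreover $|\Phi(0)|\le C(M\wedge\ell)^m$ and $s^{(1-\gamma)r}=\ell^{p-mr}$. Since $0<p<mr$,
\[A(\Phi(0))\le C\int_0^\infty\ell^{p-mr}(M\wedge\ell)^{mr}\,\frac{d\ell}{\ell}\le CM^p.\]
Hence $\Phi$ has a fixed point $\varphi$ with $\E A(\varphi)\le C\E M^p$, and $(Y^\varphi,Z^\varphi)$ solves \eqref{truncated}.

The fixed point also satisfies $|\varphi|\le C\ell^m$. We use this bound for $s>s_0$ and \eqref{holder} for $s\le s_0$, obtaining
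\[\int_{T-h}^T|\varphi|\,dt\le Cs_0^{-1/(m-1)}+Cs_0^\gamma A(\varphi)^{1/r}.\]
If $A(\varphi)>0$, the pathwise choice $s_0=A(\varphi)^{-(m-1)/p}$ bounds the right side by $CA(\varphi)^{1/p}$. If $A(\varphi)=0$, the left side vanishes. We conclude by \eqref{apriori} with exponent $p$ and uniqueness in $\cS^r\times\cH^r$.
\end{proof}

We end with the terminology for \eqref{SPDE}. Let $S(t)$ be the Dirichlet heat semigroup. Let $E$ be the space of continuous functions on $\overline\cO$ vanishing on $\partial\cO$, with the supremum norm. A control is \emph{admissible} if it is a progressive $L^2(\cO)$-valued process, vanishes outside $G$, and satisfies $\E\|u\|_{L^2(Q)}^2<\infty$. A \emph{solution} is an adapted process with paths in $C([0,T];L^2(\cO))$ such that, almost surely, $f(y)\in L^1(Q)$ and
\[y(t)=S(t)y_0+\int_0^tS(t-s)f(y(s))\,ds+V_u(t),\qquad V_u(t)=\int_0^tS(t-s)u(s)\,dW(s).\]
We call $(y,u)$ a \emph{bounded pair} if, in addition, $\|y\|_{L^\infty(Q)}$ and $\|u\|_{L^2(Q)}$ are almost surely bounded by a deterministic constant. By Gronwall's lemma, given $y_0$ and $u$ there is at most one bounded solution.

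\section{Statement of the Theorems}

\begin{thm}\label{t.exact}
Assume (H1)--(H3) and let $T>0$.
\begin{itemize}
\item[(i)] Suppose that $D$ is onto, and let $1<p<\infty$. For every $x_0\in\R^n$ and $\xi\in L^p(\F_T;\R^n)$ there is $u\in\cH^p$ such that the solution of \eqref{SDE} belongs to $\cS^p$ and satisfies $x(T)=\xi$ almost surely. For $T\le1$ one can achieve
\[\|x\|_{\cS^p}+\|u\|_{\cH^p}\le C\big(|x_0|+\|\xi\|_{L^p}+T^{-1/(m-1)}\big),\]
with $C$ independent of $x_0$, $\xi$ and $T$.
\item[(ii)] If $D$ is not onto, there is an $\F_T$-measurable Gaussian vector which is not reached at time $T$ from any $x_0$ by any $u\in\cH^2$.
\end{itemize}
\end{thm}

\begin{ex}
Hypotheses (H1)--(H2) hold for $b_i(x)=-a_ix_i^m+P_i(x)$, where $m\ge3$ is odd, $a_i>0$, and $P_i$ is a polynomial of degree less than $m$. They also hold for $b(x)=-|x|^{m-1}x$ with any $m>1$. Taking $B=0$, $\sigma=0$ and $D$ the identity, we see that
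\[Y(t)=\xi+\int_t^T|Y(s)|^{m-1}Y(s)\,ds-\int_t^TZ(s)\,dW(s)\]
has a solution in $\cS^p\times\cH^p$ for every $\xi\in L^p$ and every prescribed value of $Y(0)$. This includes the constant data $\xi$ for which the corresponding ordinary differential equation explodes.
\end{ex}

The next theorem identifies the amount of dissipation that is needed.

\begin{thm}\label{t.osgood}
Let $g:[0,\infty)\to[0,\infty)$ be locally Lipschitz, nondecreasing, and positive on $(0,\infty)$. Let $1<p<\infty$, $T>0$ and $x_0\in\R^n\setminus\{0\}$. There is an $\R^{n\times d}$-valued control $u\in\cH^p$ such that
\[dx=-g(|x|)x\,dt+u\,dW,\qquad x(0)=x_0,\qquad x(T)=0\ \text{ a.s.},\]
if and only if
\begin{equation}\label{osgood}
\int_1^\infty\frac{dr}{r\,g(r)}<\infty.
\end{equation}
\end{thm}

For $g(r)=\log^\theta(2+r)$ the condition is $\theta>1$.

In equation \eqref{SPDE} the Laplacian supplies the dissipation, and what matters is the shape of $f$. We call $s\in\R$ a \emph{crossing point} if the function
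\[\theta\mapsto f(s+\theta)-f(s)-f'(s)\theta\]
takes both positive and negative values on $\R$. These values need not occur near $\theta=0$.

\begin{thm}\label{t.null}
Assume (H4) and $f(0)=0$, and let $T>0$.
\begin{itemize}
\item[(i)] If $0$ is a crossing point, there is $\rho>0$ such that for every $y_0\in E$ with $\|y_0\|_\infty\le\rho$, equation \eqref{SPDE} has a bounded pair with $y(T)=0$ almost surely.
\item[(ii)] If $0$ is not a crossing point, then either no nonzero $y_0\ge0$, or no nonzero $y_0\le0$, can be steered to zero by an admissible control. This holds even when $G=\cO$.
\end{itemize}
\end{thm}

Thus local null controllability holds for $f(s)=s-s^3$ and for $f(s)=\sin s$. It fails for every convex or concave $f$, in particular for linear $f$.

Part (i) is a special case of a global statement. For $M>0$ let $\Gamma_M\subset\R^2$ be the convex hull of $\{(s,f(s)):|s|\le M\}$. A \emph{relaxed trajectory} is a deterministic mild solution $\bar y\in C([0,T];E)$ of
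\begin{equation}\label{det}
\partial_t\bar y=\Delta\bar y+f(\bar y)+v,
\end{equation}
where $v\in L^\infty(Q)$ vanishes outside $(0,T')\times G$ for some $T'\in(0,T)$, and where, for some $M$,
\begin{equation}\label{hull}
\big(\bar y,f(\bar y)+v\big)\in\Gamma_M\quad\text{a.e. in }Q.
\end{equation}

\begin{thm}\label{t.relaxed}
Assume (H4). Let $\bar y$ be a relaxed trajectory such that $\bar y(T,x_*)$ is a crossing point for some $x_*\in G$. There is $\rho>0$ such that for every $y_0\in E$ with $\|y_0-\bar y(0)\|_\infty\le\rho$, equation \eqref{SPDE} has a bounded pair with $y(T)=\bar y(T)$ almost surely.
\end{thm}

\begin{cor}\label{c.poly}
Assume (H4), with $f$ a polynomial of odd degree at least three.
\begin{itemize}
\item[(i)] Let $\bar y\in C([0,T];E)$ solve \eqref{det} with any $v\in L^\infty(Q)$ vanishing outside $(0,T')\times G$, $T'<T$. Then a bounded pair joins $\bar y(0)$ to $\bar y(T)$ in time $T$.
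\item[(ii)] If $f(0)=0$ and $G=\cO$, every $y_0\in E$ can be steered to zero by a bounded pair in any time $T>0$.
\item[(iii)] If $sf(s)\le0$ for all $s$, there is $T_*=T_*(\cO,G,f)$ such that every $y_0\in E$ can be steered to zero by a bounded pair in any time $T\ge T_*$.
\end{itemize}
\end{cor}

\section{Multiplicative Feedback Technique}
If $\int\kappa^2dt$ diverges in finite time, the solution of $de=\kappa e\,dW^1$ tends to zero almost surely. Its mean is constant, however, so the control $\kappa e$ belongs to no $\cH^p$ unless $e=0$. The following lemma shows that superlinear damping restores the moments.

\begin{lemma}\label{l.coupling}
Let $g$ be as in Theorem \ref{t.osgood}, let $q\ge2$, and let $0<\eps\le1/(64q^2)$. Let $\mu:[a,a')\to(0,\infty)$ be a deterministic solution of $\mu'=\eps\mu g(\mu)$, and put $\kappa=(g(\mu)/q)^{1/2}$. Let $\tau$ be a stopping time with values in $[a,a']$. Suppose that an $\R^n$-valued It\^o process $e$ satisfies, on $[a,\tau)$,
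\[de=F\,dt+\kappa e\,dW^1,\qquad \ip{F}{e}\le\Big(\frac{\kappa^2}{8}-g(|e|)\Big)|e|^2,\]
and that $|e(a)|\le\mu(a)$ on $\{\tau>a\}$. Define
\[\eta=\sup_{a\le t<\tau}\frac{\mu(t)|e(t)|}{\mu(a)^2},\]
with $\eta=0$ if $\tau=a$. Then, for all $\lambda>0$,
\[\mP(\eta>\lambda\mid\F_a)\le33q^2\lambda^{-q},\qquad \int_a^\tau\kappa^2|e|^2dt\le\frac{\eta^2\mu(a)^2}{2q\eps}.\]
\end{lemma}

\begin{proof}
The process $|e|^2\exp(-\frac54\int_a^\cdot\kappa^2)$ is a nonnegative local supermartingale. Hence $e$ stays at zero once it gets there, and it suffices to work before that time. The noise is radial, so
\[d|e|=|e|^{-1}\ip{F}{e}\,dt+\kappa|e|\,dW^1.\]
Put $R=|e|/\mu$. Since $\mu$ increases, It\^o's formula shows that the drift of $R^{1/2}$ is at most $-\frac1{16}\kappa^2R^{1/2}$, and that the drift of $R^q$ is at most
\[q\Big(\frac{q\kappa^2}{2}-g(|e|)\Big)R^q\le q^2\kappa^2R^{1/2}-\frac{\kappa^2}{32}R^q.\]
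For the last inequality, use $g(|e|)\ge q\kappa^2$ when $R\ge1$, and $R^q\le R^{1/2}$ when $R\le1$. It follows that $U=32q^2R^{1/2}+R^q$ has drift at most $-\kappa^2U/32$.

The logarithmic derivative of $\mu^{2q}$ is $2q^2\eps\kappa^2\le\kappa^2/32$. Thus $(\mu/\mu(a))^{2q}U$ is a nonnegative local supermartingale with initial value at most $33q^2$. It dominates $(\mu|e|/\mu(a)^2)^q$, so the maximal inequality proves the first assertion. The second follows from
\[\kappa^2|e|^2\le\eta^2\mu(a)^4\,\frac{\mu'}{q\eps\mu^3}.\qedhere\]
\end{proof}

Note that $|e(t)|\le\eta\mu(a)^2/\mu(t)\le\eta\mu(a)$. In particular, if $\mu$ blows up at $a'$, then $e(t)\to0$ as $t\uparrow a'$, almost surely on $\{\tau=a'\}$.

\section{Proof of Theorems \ref{t.exact} and \ref{t.osgood}}

\begin{proof}[Proof of Theorem \ref{t.exact}(i)]
By Remark 2 it suffices to treat \eqref{reduced}. Let $\delta$, $h$ and $(Y,Z)$ be given by Proposition \ref{p.bsde}, and put $Y^*=\sup|Y|$. The state will follow $Y$ while the truncation is inactive. When the truncation acts, we switch off the control and later rejoin $Y$ by Lemma \ref{l.coupling}.

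For $j\ge0$ define
\[t_j=T-2^{-j}h,\qquad a_j=\frac{t_j+t_{j+1}}2,\qquad L_j=\ell(t_j)\ge1,\]
\[\tau_j=\inf\{t\ge t_j:|Y(t)|\ge\delta\ell(t)\}\wedge t_{j+1}.\]
The sequence $L_j$ is geometric, with ratio $2^{1/(m-1)}$. On $[t_j,\tau_j)$ the pair $(Y,Z)$ solves \eqref{reduced}, and $|Y|\le L_{j+1}$.

\medskip\noindent\textbf{Step 1. The gain.}
There is $c>0$ such that, for $L\ge1$, $|y|\le L$ and $e\in\R^n$,
\begin{equation}\label{diff}
\ip{\beta(t,y+e)-\beta(t,y)}{e}\le\big(CL^{m-1}-c|e|^{m-1}\big)|e|^2.
\end{equation}
Indeed, the left side equals $\ip{\beta(t,y+e)}{y+e}-\ip{\beta(t,y+e)}{y}-\ip{\beta(t,y)}{e}$. For $|e|\ge L$ this is at most $-c'|y+e|^{m+1}+CL|e|^m$, with $c'>0$. This proves \eqref{diff} for $|e|\ge KL$, with $K$ a large constant. For $|e|\le KL$ it follows from (H1).

Put $g(r)=cr^{m-1}$ and $q=2p+1$. For $t\in[a_j,t_{j+1})$ set
\[\mu_j(t)=\big(\eps c(m-1)(t_{j+1}-t)\big)^{-1/(m-1)},\qquad \kappa_j=\big(g(\mu_j)/q\big)^{1/2}.\]
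Then $\mu_j'=\eps\mu_jg(\mu_j)$, and $\mu_j$ blows up at $t_{j+1}$. Also
\[\mu_j(a_j)=\Big(\frac{2}{\eps c(m-1)}\Big)^{1/(m-1)}L_{j+1},\qquad \kappa_j^2\ge\frac{2L_{j+1}^{m-1}}{q\eps(m-1)}.\]
We can therefore fix $\eps\le1/(64q^2)$, independent of $j$ and $T$, such that
\begin{equation}\label{gain}
CL_{j+1}^{m-1}+|\Lambda|\kappa_j\le\frac{\kappa_j^2}8,\qquad C(a_j-t_j)^{-1/(m-1)}+L_{j+1}\le\mu_j(a_j).
\end{equation}
Here the two constants $C$ are those of \eqref{diff} and \eqref{down}, respectively.

\medskip\noindent\textbf{Step 2. The control.}
Take $z=0$ on $[0,t_0]$. Suppose that $x$ is defined up to $t_j$, and let $A_j=\{x(t_j)\ne Y(t_j)\}$. On $[t_j,t_{j+1})$ we proceed as follows.
\begin{itemize}
\item Outside $A_j$, take $z=Z$ on $[t_j,\tau_j)$, so that $x=Y$ there. Take $z=0$ afterwards.
\item On $A_j$, take $z=Z+\kappa_j[x-Y]$ on $[a_j,\tau_j)$, which may be empty. Take $z=0$ at all other times.
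\end{itemize}
In the second case $e=x-Y$ satisfies on $[a_j,\tau_j)$ the locally Lipschitz equation
\[de=\big(\beta(t,Y+e)-\beta(t,Y)+\kappa_j\Lambda[e]\big)\,dt+\kappa_je\,dW^1.\]
By \eqref{diff} and \eqref{gain}, its drift satisfies the inequality in Lemma \ref{l.coupling}. In particular there is no explosion. By \eqref{down} and \eqref{gain}, $|e(a_j)|\le\mu_j(a_j)$ on $A_j\cap\{\tau_j>a_j\}$.

Apply the lemma with $\tau=\tau_j\vee a_j$ on $A_j$ and $\tau=a_j$ elsewhere. It gives random variables $\eta_j$, vanishing outside $A_j$, such that
\begin{equation}\label{eta}
\E\eta_j^{2p}\le C\,\mP(A_j),\qquad \sup_{[a_j,\tau)}|e|+\Big(\int_{a_j}^{\tau}\kappa_j^2|e|^2dt\Big)^{1/2}\le CL_j\eta_j.
\end{equation}
Thus $x$ extends to a solution on $[t_j,t_{j+1}]$. In both cases, $x(t_{j+1})=Y(t_{j+1})$ on $\{\tau_j=t_{j+1}\}$. Up to null sets, we obtain
\begin{equation}\label{bad}
A_{j+1}\subset\{\tau_j<t_{j+1}\}\subset\{Y^*\ge\delta L_j\}.
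\end{equation}
Since $Y^*<\infty$, almost surely $(x,z)=(Y,Z)$ near $T$, with the truncation inactive. Hence $x$ solves \eqref{reduced} on $[0,T]$ and $x(T)=\xi$.

\medskip\noindent\textbf{Step 3. Integrability.}
Let $\Sigma=\sum_jL_j\eta_j$. By \eqref{down} and \eqref{eta},
\[\sup_{[0,T]}|x|\le C+|x_0|+Y^*+C\Sigma,\qquad \|z\|_{L^2(0,T)}\le\|Z\|_{L^2(t_0,T)}+C\Sigma.\]
Put $\Theta=L_0+2^{1/(m-1)}Y^*/\delta$. By \eqref{bad}, $L_j\le\Theta$ on $A_j$. Hence $\sum_j\one_{A_j}L_j^\theta\le C_\theta\Theta^\theta$ for every $\theta>0$, and
\[\Sigma\le\sup_j\big(L_j^{1/2}\eta_j\big)\sum_j\one_{A_j}L_j^{1/2}\le C\Big(\sum_jL_j^p\eta_j^{2p}\Big)^{1/(2p)}\Theta^{1/2}.\]
The Cauchy--Schwarz inequality and \eqref{eta} give
\[\E\Sigma^p\le C\Big(\sum_jL_j^p\,\mP(A_j)\Big)^{1/2}(\E\Theta^p)^{1/2}\le C\,\E\Theta^p.\]
Finally $L_0\le\delta^{-1}+T^{-1/(m-1)}$ and $|u|\le C(1+|x|+|z|)$. Proposition \ref{p.bsde} now gives the required bounds.
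\end{proof}

\begin{proof}[Proof of Theorem \ref{t.exact}(ii)]
As in the linear theory \cite{Peng94,WYYY}, we choose a target whose martingale integrand is irregular at $T$. Let $\Xi\in\R^{n\times d}$ be a unit matrix orthogonal to the range of $D$. Fix $\theta$ with $\frac12-\frac1{m+1}<\theta<\frac12$, and put
\[\xi=\int_0^T(T-t)^{-\theta}\,\Xi\,dW(t).\]
If $u\in\cH^2$, It\^o's formula for $|x|^2$, localization and Gronwall's lemma give
\[\sup_t\E|x(t)|^2+\E\int_0^T|x|^{m+1}dt<\infty.\]
So $b(\cdot,x)+Bu\in L^{(m+1)/m}(\Omega\times(0,T))$. Let $N_h=\Xi(W(T)-W(T-h))$. By H\"older's inequality and It\^o's isometry, for small $h$,
\begin{align*}
\E\ip{x(T)}{N_h}&=\E\Big\langle\int_{T-h}^T(b(t,x)+Bu)\,dt,N_h\Big\rangle+\E\int_{T-h}^T\ip{\sigma(t,x)}{\Xi}\,dt\\
&\le Ch^{\frac12+\frac1{m+1}}.
\end{align*}
On the other hand $\E\ip{\xi}{N_h}=h^{1-\theta}/(1-\theta)$. Letting $h\to0$ shows that $x(T)=\xi$ is impossible.
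\end{proof}

\begin{proof}[Proof of Theorem \ref{t.osgood}]
Assume \eqref{osgood}, and take $q=p+1$, $\eps=1/(64q^2)$. The solution of $\mu'=\eps\mu g(\mu)$ blows up at
\[T_0=\frac1\eps\int_{\mu(0)}^\infty\frac{dr}{rg(r)}.\]
Choose $\mu(0)\ge|x_0|$ so large that $T_0\le T$. Set $u=\kappa[x]$ on $[0,T_0)$ and $u=0$ afterwards. By Lemma \ref{l.coupling}, $u\in\cH^p$ and $x=0$ on $[T_0,T]$.

Conversely, suppose that the integral diverges, that $u\in\cH^p$, and that $x(T)=0$. Let $x^*=\sup|x|$. It\^o's formula for $|x|^2$ and the Burkholder--Davis--Gundy inequality show that $K=\E(x^*)^p$ is finite.

Given $s\le t$ and $R>0$, let $\tau=\inf\{t'\ge s:|x(t')|\ge R\}\wedge t$. The process $x\exp\int_s^\cdot g(|x|)$ is a local martingale. It is bounded on $[s,\tau]$ when $|x(s)|<R$, and $\tau=s$ otherwise. Optional stopping and the bound $|x(\tau)|\le|x(t)|+x^*\one_{\{x^*\ge R\}}$ give
\begin{equation}\label{backstep}
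\E|x(s)|\le e^{g(R)(t-s)}\big(\E|x(t)|+KR^{1-p}\big).
\end{equation}
Let $R_j=4^{j/(p-1)}$ and $h_j=(\log2)/g(R_j)$. Since $g$ is monotone and the integral diverges, $\sum_jh_j=\infty$. By \eqref{backstep},
\[\E|x(t)|\le K4^{-j}\quad\Longrightarrow\quad\E|x((t-h_j)^+)|\le K4^{-(j-1)}.\]
Fix $i$ and choose $J>i$ with $h_{i+1}+\dots+h_J\ge T$. Starting from $t=T$, apply the implication for $j=J,J-1,\dots,i+1$. We get $|x_0|\le K4^{-i}$. As $i$ is arbitrary, $x_0=0$, a contradiction.
\end{proof}

\section{The Parabolic Case}
From now on $x=(x_1,\dots,x_N)$ is the space variable and $W$ is a scalar Brownian motion.

\subsection{Necessary conditions}

\begin{proof}[Proof of Theorem \ref{t.null}(ii)]
Suppose that $f(s)\ge f'(0)s$ for all $s$; the other case is symmetric. Let $\phi_1>0$ be the first Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\lambda_1$. Put $X(t)=\int_\cO y(t)\phi_1\,dx$ and $c=\lambda_1-f'(0)$. Testing the equation with $\phi_1$ gives
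\[e^{cT}X(T)\ge X(0)+\int_0^Te^{ct}\ip{u(t)}{\phi_1}_{L^2}\,dW(t).\]
If $y(T)=0$, taking expectations yields $X(0)\le0$. This excludes every nonzero $y_0\ge0$.
\end{proof}

Taking expectations also explains the constraint \eqref{hull}. If $|y|\le M$, then $\bar y=\E y$ solves \eqref{det} with $v=\E f(y)-f(\bar y)$, and $(\bar y,f(\bar y)+v)=\E(y,f(y))\in\Gamma_M$. This $v$ need not be supported in $G$.

\subsection{Sufficient conditions}
We use the following standard facts; see \cite[Chapter 6]{Ou} and \cite{LSU}. The operators $S(t)$ are positive contractions on every $L^q(\cO)$. For $0<t\le T$ and $1\le q\le\infty$,
\begin{equation}\label{heat}
\|S(t)\|_{L^q\to L^\infty}\le Ct^{-N/(2q)},\qquad \|\Delta S(t)\|_{L^q\to L^q}\le C/t.
\end{equation}
If $p_t(x,x')$ is the heat kernel, the functions $(s,x')\mapsto\one_{\{s<t\}}p_{t-s}(x,x')$, with $(t,x)\in Q$, form a relatively compact subset of $L^1(Q)$. If $\phi$ and $\partial_t\phi-\Delta\phi$ are bounded by $1$, then $\phi$ is $\frac12$-H\"older continuous in $(t,x)$ for $x$ in a fixed compact subset of $\cO$. The H\"older constant is at most $C/\tau$ at times at least $\tau\in(0,1]$ after the initial one.

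We also need the following result of Fern\'andez-Cara and Zuazua \cite[Theorem 3.1]{FCZ}. Let $G_0\subset\cO$ be open and nonempty, $0<\tau\le1$, $c\in L^\infty((0,\tau)\times\cO)$ and $e_0\in L^2(\cO)$. There is a function $v_0$, vanishing outside $(0,\tau)\times G_0$, such that the Dirichlet solution of $\partial_te=\Delta e+ce+v_0$, $e(0)=e_0$, vanishes at time $\tau$, and
\begin{equation}\label{fcz}
\|v_0\|_\infty\le\exp(C/\tau)\|e_0\|_{L^2}.
\end{equation}
The constant depends only on $\cO$, $G_0$ and an upper bound for $\|c\|_\infty$.

\medskip
Fix $\bar y$ and $x_*$ as in Theorem \ref{t.relaxed}, and put $s_*=\bar y(T,x_*)$. A \emph{profile} is a smooth $1$-periodic function $w$ on $\R$ with mean zero. A \emph{cutoff} is a function $\chi\in C_c^\infty((0,1)^{1+N})$ with $0\le\chi\le1$. For such a pair define
\[I_{\chi,w}(s)=\int_{(0,1)^{1+N}}\int_0^1\big[f(s+\chi(t,x)w(\theta))-f(s)\big]\,d\theta\,dt\,dx.\]
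Choose $\theta_+$ with $d_+=f(s_*+\theta_+)-f(s_*)-f'(s_*)\theta_+>0$. Consider the periodic step function equal to $\theta_+$ on a fraction $\alpha$ of the period and to $-\alpha\theta_+/(1-\alpha)$ on the rest. It has mean zero, and the corresponding mean of $f(s_*+\cdot)-f(s_*)$ is $\alpha d_++O(\alpha^2)$. This is positive for small $\alpha$. We mollify the step function, repeat the construction with the opposite sign, and take a cutoff $\chi_0$ equal to $1$ outside a set of small measure. This gives profiles $w_\pm$ such that $I_\pm=I_{\chi_0,w_\pm}$ satisfy $\pm I_\pm(s_*)>0$.

By continuity there are $c_0>0$, $T_1\in(T',T)$, and an open cube $G_0$ with sides parallel to the axes and closure in $G$, such that
\begin{equation}\label{sign}
\pm I_\pm(\bar y(t,x))\ge c_0\qquad\text{on }[T_1,T]\times\overline{G_0}.
\end{equation}
On this set $\bar y$ is $\frac12$-H\"older continuous.

Enlarge the constant $M$ of \eqref{hull} so that $|w_\pm|\le2M$. Note that $|\bar y|\le M$. We now modify $f$ outside $[-3M-1,3M+1]$ so that $f$, $f'$ and $f''$ are bounded. This does not affect $\bar y$, \eqref{hull} or \eqref{sign}. The modified equation has a unique solution for every admissible control. All the solutions constructed below satisfy $|y|\le3M+1$, so they solve the original equation as well.

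The starting point is that $\zeta=w((x_1+\sqrt2W(t))/\lambda)$ satisfies
\[d\zeta=\Delta\zeta\,dt+\sqrt2\,\partial_{x_1}\zeta\,dW\]
for every $\lambda>0$. Thus a diffusion control can maintain an oscillation whose phase is random but whose distribution of values in space is deterministic. The next lemma localizes this solution. By a \emph{cube of size $r$} we mean a set $K=(t_0,t_0+r^2)\times(x_0+(0,r)^N)$.

\begin{lemma}\label{l.wave}
Let $\chi$ be a cutoff and $w$ a profile. Let $K\subset(0,T)\times G$ be a cube of size $r\le1$, and let $0<\eps\le1/2$. Put
\[\chi_K(t,x)=\chi\Big(\frac{t-t_0}{r^2},\frac{x-x_0}{r}\Big),\qquad \zeta(t,x)=\chi_K(t,x)\,w\Big(\frac{x_1+\sqrt2W(t)}{\eps r}\Big).\]
There is an admissible control $u$, vanishing outside $K$, such that $V=V_u$ has paths in $C([0,T];E)$ and, almost surely,
\begin{itemize}
\item[(i)] $\|u\|_{L^2(Q)}^2\le Cr^N\eps^{-2}$;
\item[(ii)] $\|V-\zeta\|_{L^\infty(Q)}\le C\eps^{1/2}$ and $\|V-\zeta\|_{L^1(Q)}\le C\eps r^{N+2}\log\frac1{\eps r}$;
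\item[(iii)] $\|V(t)\|_{L^1(\cO)}\le C\eps r^{N+2}/(t-t_0-r^2)$ for $t>t_0+r^2$;
\item[(iv)] $\big|\int_K[f(s+\zeta)-f(s)]-r^{N+2}I_{\chi,w}(s)\big|\le C\eps r^{N+2}$ for all $s\in\R$.
\end{itemize}
The constant depends only on $\chi$, $w$, $f$, $\cO$ and $T$.
\end{lemma}

\begin{proof}
Let $\lambda=\eps r$ and $\theta=(x_1+\sqrt2W(t))/\lambda$. Since $w$ has mean zero, there is a smooth periodic $P$ with $P''=w$. Put $\Psi=\lambda^2\chi_KP(\theta)$. It\^o's formula gives
\[d\Psi=(\Delta\Psi+R)\,dt+\sqrt2\lambda\chi_KP'(\theta)\,dW,\]
\[R=\lambda^2(\partial_t\chi_K-\Delta\chi_K)P(\theta)-2\lambda\,\partial_{x_1}\chi_K\,P'(\theta).\]
Define $u=\sqrt2\lambda\,\Delta(\chi_KP'(\theta))$. The functions $\Psi$, $R$ and $u$ are smooth in $x$ and compactly supported in $K$. Since $\lambda\le r$, direct differentiation gives
\[|u|\le C\lambda^{-1},\qquad|\Delta\Psi-\zeta|\le C\eps,\qquad|R|\le C\eps,\qquad|\Delta R|\le C\eps\lambda^{-2}.\]
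The first bound proves (i). Apply $\Delta$ to the equation for $\Psi$ and pass to the mild form. We get
\[V(t)=\Delta\Psi(t)-\int_0^tS(t-s)\Delta R(s)\,ds,\]
which also shows the continuity of $V$. We can bound the integrand either by contractivity or by \eqref{heat}. Together these give, for $q=1$ and $q=\infty$,
\[\|S(t-s)\Delta R(s)\|_{L^q}\le\frac{C\eps r^{N/q}}{t-s+\lambda^2}\,\one_{(t_0,t_0+r^2)}(s).\]
For $q=\infty$ the integral in $s$ is at most $C\eps\log(1+\eps^{-2})\le C\eps^{1/2}$. For $q=1$ the integral in $s$ and $t$ is at most $C\eps r^{N+2}\log(1+T\lambda^{-2})$. This proves (ii). Integrating in $s$ alone, with $q=1$, proves (iii).

For (iv), rescale $K$ to the unit cube and fix all variables except $x_1$. The integrand has the form $H(x_1,x_1/\eps+\vartheta)$, where $H$ is bounded, Lipschitz in its first variable and $1$-periodic in the second. Split $(0,1)$ into intervals of length $\eps$ and a remainder, and freeze the first variable on each interval. The integral then differs from $\int_0^1\int_0^1H$ by at most $C\eps$, uniformly in $s$ and in the random shift $\vartheta$.
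\end{proof}

We first use the lemma to follow $\bar y$ approximately, with an error bound that holds almost surely.

\begin{prop}\label{p.approx}
For every $\eta>0$ there are $\rho>0$ and an admissible control $u$, vanishing for $t\ge T'$ and with $\|u\|_{L^2(Q)}\in L^\infty(\Omega)$, such that the following holds. If $y_0\in E$ and $\|y_0-\bar y(0)\|_\infty\le\rho$, then almost surely $y\in C([0,T];E)$, $|y|\le3M+1$, and
\[\sup_{T'\le t\le T}\|y(t)-\bar y(t)\|_\infty\le\eta.\]
\end{prop}

\begin{proof}
For small $r>0$, tile $\R^{1+N}$ by cubes of size $r$. Let $K_i$ be the finitely many cubes contained in $(0,T')\times G$. Let $(s_i,f_i)$ be the average of $(\bar y,f(\bar y)+v)$ over $K_i$; it belongs to $\Gamma_M$. Hence there is a periodic step function with values in $[-M,M]$ and mean $s_i$, whose composition with $f$ has mean $f_i$. Subtracting $s_i$ and mollifying, we obtain a profile $w_i$ with
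\[|w_i|\le2M,\qquad\Big|\int_0^1f(s_i+w_i(\theta))\,d\theta-f_i\Big|\le r.\]
Choose a cutoff equal to $1$ outside a set of measure $r$. Apply Lemma \ref{l.wave} on each $K_i$, and let $u$, $V$, $\zeta$ be the sums of the resulting functions. Take $\eps$ small, depending on $r$ and on these finitely many profiles. Then, almost surely,
\[\|V-\zeta\|_\infty\le r,\qquad\Big|\frac1{|K_i|}\int_{K_i}f(s_i+\zeta)-f_i\Big|\le Cr,\]
where $C$ depends only on $\|f\|_\infty$.

The functions $F_r=f(\bar y+\zeta)-f(\bar y)-v$ are uniformly bounded, and
\[\sum_i\Big|\int_{K_i}F_r\Big|+\int_{Q\setminus\bigcup_iK_i}|F_r|\le Cr+C\sum_i\int_{K_i}|\bar y-s_i|+\int_{Q\setminus\bigcup_iK_i}|v|.\]
The right side is deterministic and tends to zero with $r$. So $\int_QF_r\phi\to0$ in $L^\infty(\Omega)$ for each $\phi\in C(\overline Q)$. By density this convergence is uniform for $\phi$ in a compact subset of $L^1(Q)$. Applying it to the heat kernels, we find that $\int_0^tS(t-s)F_r(s)\,ds\to0$ in $L^\infty(\Omega\times Q)$.

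The difference $e=y-\bar y-V$ satisfies
\[e(t)=S(t)(y_0-\bar y(0))+\int_0^tS(t-s)\big[F_r+f(\bar y+V+e)-f(\bar y+\zeta)\big]\,ds.\]
Gronwall's lemma gives $\|e\|_{L^\infty(\Omega\times Q)}\le C\rho+o(1)$ as $r\to0$. Since $|\zeta|\le2M$, and $\zeta=0$ for $t\ge T'$, it remains to choose $r$ and $\rho$ small.
\end{proof}

The energy of this control may be large when $\eta$ is small. To reach the target exactly we need corrections with summable energies. We obtain them by concentrating the oscillations on a few small cubes, which act as point sources for the linearized equation.

\begin{prop}\label{p.step}
There are $\gamma\in(0,1)$ and $A\ge1$ with the following property. Let $[a,a+3\tau]\subset[T_1,T]$ with $0<\tau\le1$, and put $\delta=\exp(-A/\tau)$. Let $y(a)$ be an $\F_a$-measurable $E$-valued random variable with $\|y(a)-\bar y(a)\|_\infty\le\delta$ almost surely. There is an admissible control on $[a,a+3\tau]$ whose solution is continuous in $E$ and satisfies, almost surely,
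\[\int_a^{a+3\tau}\|u\|_{L^2(\cO)}^2\,dt\le\delta^\gamma,\qquad|y|\le3M+1,\qquad\|(y-\bar y)(a+3\tau)\|_\infty\le\delta^{1+\gamma}.\]
\end{prop}

\begin{proof}
The constants $C$ in this proof do not depend on $a$, $\tau$, $A$ or $y(a)$. In Steps 1--3 we assume that $e_0=y(a)-\bar y(a)$ is deterministic.

\medskip\noindent\textbf{Step 1. The control.}
Let $c=f'(\bar y)$. By \eqref{fcz} there is a function $v_0$, supported in $(a,a+\tau)\times G_0$, which steers $e_0$ to zero at time $a+\tau$ for the linear equation with potential $c$. For a suitable $C_0>0$ it satisfies
\[\|v_0\|_\infty\le\bar\delta:=\exp(C_0/\tau)\,\delta.\]
Set
\[\varrho=\bar\delta^{1/(N+2)},\qquad\eps=\varrho^{1/4},\qquad\nu=\frac1{16(N+1)},\qquad J=\lceil\varrho^{-\nu}\rceil,\qquad\gamma=\frac{\nu}{4(N+2)}.\]
We take $A\ge2C_0$, so that $\bar\delta\le\delta^{1/2}=\exp(-A/(2\tau))$. Increasing $A$ then makes $\varrho^{1/2}/\tau$ as small as we wish, uniformly in $\tau\le1$. Note that $J^{N+1}\le C\varrho^{-1/16}$.

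Divide each side of $(a,a+\tau)\times G_0$ into $J$ equal parts, obtaining $J^{N+1}$ boxes $B_i$. Let $s_i$ be the value of $\bar y$ at the center of $B_i$. If $\int_{B_i}v_0\ne0$, choose the sign $\pm$ of this integral and define $r_i>0$ by
\begin{equation}\label{mass}
r_i^{N+2}I_\pm(s_i)=\int_{B_i}v_0.
\end{equation}
Otherwise put $r_i=0$ and use no control in $B_i$. By \eqref{sign}, $\sum_ir_i^{N+2}\le C\bar\delta$, and so $r_i\le C\varrho$. Since $Jr_i\le C\varrho^{1/2}$, for large $A$ the box $B_i$ contains a cube $K_i$ of size $r_i$.

Apply Lemma \ref{l.wave} on $K_i$ with $\chi_0$, $w_\pm$ and $\eps$. Let $u$, $V$, $\zeta$ be the sums over $i$. The function $r\mapsto r^{N+2}\log\frac1{\eps r}$ increases on $(0,1]$. We therefore obtain
\begin{equation}\label{sums}
\begin{aligned}
\|u\|_{L^2(Q)}^2&\le CJ^{N+1}\varrho^N\eps^{-2}\le C\varrho^{7/16},\\
\|V-\zeta\|_{L^\infty(Q)}&\le CJ^{N+1}\eps^{1/2}\le C\varrho^{1/16},\\
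\|V-\zeta\|_{L^1(Q)}&\le CJ^{N+1}\eps\,\bar\delta\log(1/\varrho)\le C\bar\delta\varrho^{1/8},\\
\|V(a+2\tau)\|_{L^1(\cO)}&\le C\eps\bar\delta/\tau.
\end{aligned}
\end{equation}
The first line is at most $C\delta^{7/(32(N+2))}$, hence at most $\delta^\gamma$ for large $A$. Also $|\zeta|\le2M$ and $\|\zeta\|_{L^1(Q)}\le C\bar\delta$. Consequently $|V|\le C$, $\|V\|_{L^1(Q)}\le C\bar\delta$ and $\|V\|_{L^{N+2}(Q)}\le C\varrho$.

\medskip\noindent\textbf{Step 2. Linearization.}
On $[a,a+3\tau]$ the function $e=y-\bar y-V$ is a mild solution of
\[\partial_te-\Delta e=f(\bar y+V+e)-f(\bar y),\qquad e(a)=e_0.\]
The right side is bounded by $C(|V|+|e|)$. By \eqref{heat} with $q=N+2$ and H\"older's inequality in time, $\int_a^tS(t-s)|V(s)|\,ds\le C\|V\|_{L^{N+2}(Q)}$ pointwise. Gronwall's lemma in $L^1$ and in $L^\infty$ therefore gives
\begin{equation}\label{rough}
\sup_t\|e(t)\|_{L^1}\le C\bar\delta,\qquad\sup_t\|e(t)\|_\infty\le C\varrho.
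\end{equation}
In particular $|y|\le3M+C\varrho^{1/16}\le3M+\frac12$ for large $A$.

Write the equation as $\partial_te-\Delta e-ce=F_1+F_2$, where
\[F_1=f(\bar y+\zeta)-f(\bar y),\qquad F_2=f(\bar y+V+e)-f(\bar y+\zeta)-ce.\]
Since $f'$ and $f''$ are bounded, $|F_2|\le C(|V-\zeta|+|\zeta||e|+e^2)$. By \eqref{sums} and \eqref{rough}, the space-time norms satisfy
\begin{equation}\label{F}
\|F_2\|_{L^1}\le C\bar\delta\varrho^{1/8},\qquad\|F_1\|_{L^1}+\|v_0\|_{L^1}\le C\bar\delta.
\end{equation}
The oscillation of $\bar y$ on $B_i$ is at most $CJ^{-1/2}$, and $F_1$ vanishes on $B_i\setminus K_i$. Hence Lemma \ref{l.wave}(iv) and \eqref{mass} give
\begin{equation}\label{match}
\Big|\int_{B_i}(F_1-v_0)\Big|\le C(\eps+J^{-1/2})\,r_i^{N+2}.
\end{equation}

\medskip\noindent\textbf{Step 3. Duality.}
For $\|\psi\|_\infty\le1$, let $\phi$ solve $-\partial_t\phi=\Delta\phi+c\phi$ on $(a,a+2\tau)$, with Dirichlet conditions and $\phi(a+2\tau)=\psi$. Then $|\phi|\le C$. By the interior H\"older estimate, the oscillation of $\phi$ on each $B_i$ is at most $C\tau^{-1}J^{-1/2}$. The choice of $v_0$ implies $\int_\cO e_0\phi(a)\,dx=-\iint v_0\phi$. Thus, pathwise,
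\[\int_\cO e(a+2\tau)\psi\,dx=\sum_i\int_{B_i}(F_1-v_0)\phi+\int_a^{a+2\tau}\!\!\int_\cO F_2\phi.\]
Replace $\phi$ on each $B_i$ by its value at the center, and use \eqref{F} and \eqref{match}. The right side is then at most
\[C\bar\delta\big(\eps+\tau^{-1}J^{-1/2}+\varrho^{1/8}\big)\le C\tau^{-1}\bar\delta\varrho^{\nu/2}=C\tau^{-1}\bar\delta^{1+2\gamma}.\]
Take the supremum over $\psi$ and add the last line of \eqref{sums}. This gives
\[\|(y-\bar y)(a+2\tau)\|_{L^1}\le C\tau^{-1}\bar\delta^{1+2\gamma}.\]
On $[a+2\tau,a+3\tau]$ the control vanishes, so $y-\bar y$ solves a linear heat equation with potential bounded by $\|f'\|_\infty$. By comparison and \eqref{heat},
\[\|(y-\bar y)(a+3\tau)\|_\infty\le C\tau^{-1-N/2}\bar\delta^{1+2\gamma}\le\exp(C/\tau)\,\delta^{1+2\gamma}\le\tfrac12\delta^{1+\gamma},\]
provided $A$ is large enough.

\medskip\noindent\textbf{Step 4. Random initial data.}
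Choose a countable dense set $\{e_j\}$ in the closed ball of radius $\delta$ in $E$. Partition $\Omega$, up to a null set, into events $\Omega_j\in\F_a$ on which $\|y(a)-\bar y(a)-e_j\|_\infty\le\delta^2$. Let $u_j$ be the control constructed above for $e_j$, and let $y_j$ be its solution. The control $u=\sum_j\one_{\Omega_j}u_j$ is admissible and satisfies the energy bound. On $\Omega_j$ the stochastic convolutions of $u$ and $u_j$ coincide, so Gronwall's lemma gives $|y-y_j|\le C\delta^2$. For large $A$ this is at most $\frac12\delta^{1+\gamma}$, and the other two bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.relaxed} and of Theorem \ref{t.null}(i)]
Let $\tau_j=\tau_0(1+\gamma)^{-j}$ and $a_j=T-3\sum_{i\ge j}\tau_i$. Choose $\tau_0\le1$ so small that $a_0\ge T_1$. The numbers $\delta_j=\exp(-A/\tau_j)$ satisfy $\delta_{j+1}=\delta_j^{1+\gamma}$.

On $[0,a_0]$ use Proposition \ref{p.approx} with $\eta=\delta_0$; this determines $\rho$. Then apply Proposition \ref{p.step} successively on the intervals $[a_j,a_{j+1}]$. Since $\sum_j\delta_j^\gamma<\infty$, the resulting control has $\|u\|_{L^2(Q)}\in L^\infty(\Omega)$. Its solution is continuous on $[0,T]$ with values in $L^2(\cO)$. Almost surely, $|y|\le3M+1$ and $\|y(a_j)-\bar y(a_j)\|_\infty\le\delta_j\to0$. Hence $y(T)=\bar y(T)$, and $(y,u)$ is a bounded pair for the original equation.

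Theorem \ref{t.null}(i) is the case $\bar y=0$, $v=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c.poly}]
Subtracting an affine function from $f$ leaves a polynomial of odd degree. So every real number is a crossing point, and the graph of $f$ lies in no half-plane. Its convex hull is therefore $\R^2$. A bounded subset of $\R^2$ lies in a triangle, and hence in some $\Gamma_M$. Thus \eqref{hull} always holds, and (i) follows from Theorem \ref{t.relaxed}.

For (ii), take a smooth function $\vartheta$ with $\vartheta(0)=1$ and $\vartheta=0$ on $[T/2,T]$. Apply (i) to $\bar y(t)=\vartheta(t)S(t)y_0$, for which $v=\vartheta'(t)S(t)y_0-f(\bar y)$.

For (iii), first take $u=0$. The leading coefficient of $f$ is negative, so comparison with the equation $\dot s=f(s)$ gives $\|y(1)\|_\infty\le C$, independently of $y_0$. Since $sf(s)\le0$, we have $|y(t)|\le S(t-1)|y(1)|$ for $t\ge1$. Hence $\|y(t)\|_\infty\to0$ uniformly in $y_0$. For large $T$ we can therefore apply Theorem \ref{t.null}(i) on the interval $[T-1,T]$.
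\end{proof}

\end{document}
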